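\documentclass[a4paper]{article}
\usepackage[UKenglish]{babel}
\usepackage[utf8]{inputenc}
\usepackage{geometry,microtype,amsmath,amssymb,amsthm,stmaryrd,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}

\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\ag}{\operatorname{ag}}
\newcommand{\View}{\operatorname{View}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PDL}{\mathcal{PDL}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\DelayP}{\mathsf{DelayP}}
\newcommand{\IncP}{\mathsf{IncP}}
\newcommand{\coNEXPNP}{\mathsf{coNEXP}^{\mathsf{NP}}}
\setlist[enumerate]{label={\upshape(\roman*)}}

\title{Selection and Projection in\\ Poor Man's Dependence Logic}
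\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conjunction of dependence atoms describes the tables that obey a set of functional dependencies. We ask which sets of tables are the possible answers of a query on such tables, and whether these answers can be enumerated efficiently.
For every finite domain of $d\ge2$ values, we characterise exactly the sets of possible answers of a projection. Above $d$ rows, nothing is required beyond closure under subtables and under renaming of values, apart from one rule for four-row tables if $d=2$.
In the same range, and for fixed $d$, the construction is efficient. Up to renaming of values, arbitrary selection conditions and, for $d=2$, all formulas of propositional dependence logic translate in polynomial time into functional dependencies with hidden columns.
Consequently, containment between projections of Boolean tables is $\coNEXPNP$-complete. Answers with at most $d$ rows can be enumerated with polynomial delay, whereas for $d+1$ rows there is no output-polynomial algorithm unless $\Ptime=\NP$.
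Finally, we consider selections on Boolean tables of polynomial size, with conditions from a finite constraint language closed under negating arguments. Assuming the Strong Exponential Time Hypothesis, polynomial delay is possible if and only if the language is affine.
\end{abstract}

\section{Introduction}

A table \textsc{Parking} records the cars in four bays. The bay is given by two bits $B_1,B_2$, which form the key, and there are three further yes/no attributes \textsc{Electric}~($E$), \textsc{Visitor}~($V$) and \textsc{Paid}~($P$). The legal instances are the teams satisfying $\dep{\{B_1,B_2\},\{E,V,P\}}$. A user who sees only the projection onto $E,V,P$ can receive precisely the tables with at most four rows. Could other hidden bits and other functional dependencies produce precisely the tables with at most five rows, or those with at most three? We shall see that five is possible and three is not.

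Dependence logic \cite{V07} evaluates formulas on teams, that is, on sets of assignments, and so it speaks directly about tables. Meier and Reinbold \cite{MR17} used it to study the task of listing all possible answers of a database query. Their Poor Man's fragment consists of the conjunctions of literals and dependence atoms over Boolean variables. Using the invariance of dependence atoms under flipping bits, they enumerate the satisfying teams of polynomial size with polynomial delay. Haak et~al.\ \cite{HMMV20} later studied enumeration for fixed first-order formulas. In database terms, the Poor Man's fragment covers the queries which compare attributes with constants and keep all columns. Meier and Reinbold ask for exact connections to relational algebra and for useful extensions of the fragment. We take up both questions for projection and selection.

Over an infinite domain, projections of functional dependencies are a classical topic. The class of possible answers need not be definable by functional dependencies \cite{GZ82}. However, it is always definable by Horn sentences \cite{F82}, possibly infinitely many \cite{H84}, and the chase \cite{MMS79} decides membership in polynomial time. Over finite domains, existential quantification and conjunction are known to suffice for $\NP$-hard model checking \cite{DKRV22}, but we know of no description of the classes which they define. The expressive completeness theorems of Kontinen and V\"a\"an\"anen \cite{KV09} and of Yang and V\"a\"an\"anen \cite{YV16} concern full dependence logic, where literals and split junction are available.

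In this paper, we show that over a fixed finite domain, projection recovers almost all of this expressive power from dependence atoms alone. Call a team over a domain of $d$ values \emph{large} if it has more than $d$ rows and, in the case $d=2$, does not consist of four rows whose sum modulo~$2$ is zero.

First, we characterise the classes of possible answers of projections exactly (Theorem~\ref{thm:char}). On large teams, every class closed under subteams and renaming of values occurs. In the Boolean case, the whole characterisation consists of these closure properties and two short rules (Corollary~\ref{cor:bool}).

Secondly, we make this efficient. On large teams and up to renaming, any selection condition can be replaced in polynomial time by hidden columns and dependence atoms, with no upper bound on the team size (Theorem~\ref{thm:compile}). The same follows for full propositional dependence logic, and for all $\NP$ properties of polynomial-size teams with the two closure properties. We deduce that containment between projections of Boolean tables is $\coNEXPNP$-complete (Theorem~\ref{thm:contain}), and that enumeration turns from polynomial delay to $\NP$-hard between $d$ and $d+1$ rows (Theorem~\ref{thm:threshold}).

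Thirdly, we consider Boolean selections without projection (Theorem~\ref{thm:select}). Here the method of flipping bits extends to affine conditions. Under the Strong Exponential Time Hypothesis, no other finite constraint language that is closed under negating arguments admits polynomial delay. Without this closure assumption one case, that of implications, remains open.

The results on projection rest on a decoding lemma: hidden columns can force any large team to reveal the identity of its rows through equalities alone. We use one column for every function on a set, as in the long code \cite{BGS98}, and the distinction between stars and triangles familiar from Whitney's theorem \cite{W32}. For $d=2$, the lemma is related to embeddings of graphs into Cayley graphs that preserve the clique number \cite{CGV98,GR17}. Those embeddings may choose the set of admissible differences freely. With dependence atoms this set is necessarily closed under bitwise disjunction, and the additional differences have to be ruled out.

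\section{Preliminaries}

Throughout, $d\ge2$ is fixed and $D=\{0,\dots,d-1\}$. Polynomial bounds may depend on $d$. For $d=2$ we identify $D$ with $\mathbb F_2$.

\paragraph*{Team-based logic}
A \emph{team} over a finite set $X$ of variables is a set of assignments $s\colon X\to D$, also called \emph{rows}. We write $T|_P$ for $\{s|_P:s\in T\}$. A team satisfies the \emph{dependence atom} $\dep{P,Q}$ if any two of its rows that agree on $P$ agree on $Q$. It satisfies the \emph{check} $R(x_1,\dots,x_r)$, where $R\subseteq D^r$, if each of its rows does. A \emph{dependence formula} is a conjunction of dependence atoms.

For $d=2$, \emph{propositional dependence logic} $\PDL$ is built from literals, the constants $0,1$ and dependence atoms by conjunction, split junction $\vee$ and classical disjunction $\ovee$. Literals and constants are checks. We have $T\models\eta_1\vee\eta_2$ if $T=T_1\cup T_2$ with $T_i\models\eta_i$, and $T\models\eta_1\ovee\eta_2$ if $T\models\eta_1$ or $T\models\eta_2$. All these formulas are downward closed and hold in the empty team. Their truth depends only on the restriction of the team to the variables that occur in them.

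\paragraph*{Agree sets}
The \emph{agree set} of two rows is $\ag(s,t)=\{x:s(x)=t(x)\}$. A set $A$ of variables is \emph{closed} for a dependence formula $\varphi$ if $P\subseteq A$ implies $Q\subseteq A$ for every atom $\dep{P,Q}$ of $\varphi$. Intersections of closed sets are closed, and $T\models\varphi$ holds if and only if all agree sets of $T$ are closed. The following converse is standard, see \cite{BDFS84}.

\begin{proposition}\label{prop:closed}
For every family $\mathcal A$ of subsets of $Z$ there is a dependence formula $\varphi_{\mathcal A}$ over $Z$ whose closed sets are exactly the intersections of subfamilies of $\mathcal A$. The empty intersection is $Z$.
\end{proposition}
\begin{proof}
Take the atom $\dep{P,\bigcap\{A\in\mathcal A:P\subseteq A\}}$ for every $P\subseteq Z$.
\end{proof}

\paragraph*{Renaming}
A \emph{renaming} applies a permutation of $D$ to each column separately. For $d=2$ this is the group action of flipping bits from \cite{MR17}. Two sequences $s_1,\dots,s_m$ and $t_1,\dots,t_m$ of rows differ by a renaming if and only if $\ag(s_i,s_j)=\ag(t_i,t_j)$ for all $i,j$. In particular, renamings preserve dependence formulas.

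\paragraph*{Enumeration problems}
Our machine model is the RAM. An enumeration algorithm outputs each solution once. It has \emph{polynomial delay} (class $\DelayP$) if the time before the first output, between two outputs and after the last output is polynomial in the input length. The class $\IncP$ allows this time to depend polynomially on the number of earlier outputs as well. An algorithm is \emph{output-polynomial} if its total time is polynomial in the lengths of input and output. The next fact is folklore and is proved by buffering solutions in a queue, see \cite{CS21}.

\begin{proposition}\label{prop:queue}
Let $p$ be a polynomial. Suppose that on inputs of length $n$, and for each $i\ge1$, an enumeration algorithm outputs $i$ solutions or halts within $i\cdot p(n)$ steps. If the solutions have polynomial length, they can be enumerated in the same order with polynomial delay.
\end{proposition}

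The \emph{Strong Exponential Time Hypothesis} (SETH) \cite{IP01} states that for each $\delta>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

\section{Results}

We begin with the objects to be classified. After proving the decoding lemma, we determine the expressive power of projection and then turn to complexity.

\begin{definition}[View]
Let $\varphi$ be a formula over $Z\supseteq X$. We set
\[\View_X(\varphi)=\{T|_X: T\text{ is a team over }Z\text{ and }T\models\varphi\}.\]
The variables in $X$ are \emph{visible} and the others are \emph{hidden}. A class of teams over $X$ is a \emph{projection view} if it equals $\View_X(\varphi)$ for some dependence formula $\varphi$.
\end{definition}

Thus a view is defined by existentially quantifying the hidden variables. By downward closure, each team $T$ in the view has a \emph{lift}: a team satisfying $\varphi$ that consists of exactly one extension of each row of $T$. Hence, given $\varphi$, $X$ and $T$, membership of $T$ in $\View_X(\varphi)$ is in $\NP$.

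\begin{problem}
An instance of \textsc{EnumView} consists of a dependence formula $\varphi$, a set $X$ of visible variables and a number $k$ in unary. Its solutions are the teams $T\in\View_X(\varphi)$ with $1\le|T|\le k$.
\end{problem}

\begin{definition}[Large team]
For $d=2$, a \emph{plane} is a team of four rows with sum $\vec0$, that is, an affine subspace of dimension two. For $d\ge3$ no team is a plane. A team is \emph{large} if it has more than $d$ rows and is not a plane.
\end{definition}

\subsection{Teams with more rows than values}

Let $V$ be a finite set. An \emph{edge} is a two-element subset of $V$, and a \emph{colouring} is any map $\chi\colon V\to D$. A colouring \emph{respects} a set of edges if it is constant on each of them. We introduce a variable $y_\chi$ for every colouring. Each $a\in V$ then gives a row $\hat a$ with $\hat a(y_\chi)=\chi(a)$.

We would like to enforce that, up to renaming, only such rows occur. By Proposition~\ref{prop:closed}, dependence atoms can demand that every agree set is an intersection of sets $\ag(\hat a,\hat b)$. This leads to the following notion.

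\begin{definition}[$V$-team]
A \emph{$V$-team} is a team $U$ over the variables $y_\chi$, together with a set of edges $G_{uw}=G_{wu}$ for any two distinct rows $u,w$, such that for all colourings $\chi$
\[u(y_\chi)=w(y_\chi)\iff\chi\text{ respects }G_{uw}.\]
\end{definition}

As $u\ne w$, the set $G_{uw}$ is not empty.

\begin{lemma}\label{lem:path}
Let $u,v,w$ be distinct rows of a $V$-team. Then the ends of each edge in $G_{uw}$ are joined by a path in $G_{uv}\cup G_{vw}$.
\end{lemma}
\begin{proof}
Let $\chi$ be the indicator function of the component of $(V,G_{uv}\cup G_{vw})$ containing one end of the edge. Then $u(y_\chi)=v(y_\chi)=w(y_\chi)$. So $\chi$ respects $G_{uw}$, and the other end lies in the same component.
\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
Let $U$ be a large $V$-team. Then there is a unique map $f\colon U\to V$ such that for all rows $u,w$ and all colourings $\chi$
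\begin{equation}\label{eq:decode}
u(y_\chi)=w(y_\chi)\iff\chi(f(u))=\chi(f(w)).
\end{equation}
Moreover, for $u\ne w$ the set $G_{uw}$ consists of the single edge $\{f(u),f(w)\}$.
\end{lemma}
\begin{proof}
Take any $d+1$ rows, and choose one edge from $G_{uw}$ for each pair $u,w$ of them. The chosen edges form a graph $H$ with at most $\binom{d+1}2$ edges. For every colouring $\chi$, two of the $d+1$ rows agree on $y_\chi$, so $\chi$ is constant on some edge of $H$. Hence $H$ has no proper colouring with $d$ colours. It therefore contains a subgraph of minimum degree at least $d$. If this subgraph has $p$ vertices, then $p\ge d+1$ and $pd/2\le\binom{d+1}2$. It follows that the chosen edges are pairwise distinct and form a complete graph on $d+1$ vertices.

This holds for every choice of edges. Since $d\ge2$, each edge of a complete graph on $d+1$ vertices is determined by the remaining ones. Consequently every set $G_{uw}$ consists of a single edge $e_{uw}$. Any three rows $u,v,w$ lie in a common set of $d+1$ rows, so $e_{uv},e_{vw},e_{uw}$ are distinct. By Lemma~\ref{lem:path} they form a triangle.

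Fix a row $u$. The $|U|-1\ge2$ edges $e_{uw}$ are distinct and intersect pairwise. So they have exactly one common vertex, unless there are three of them and they form a triangle. Suppose the latter, say $U=\{u,v,w,z\}$ with $e_{uv}=\{a,b\}$, $e_{uw}=\{a,c\}$ and $e_{uz}=\{b,c\}$. Then $e_{vw}=\{b,c\}=e_{uz}$. As $|U|>d$, we have $d\le3$. For $d=3$ the equality contradicts the distinctness of the edges belonging to $d+1$ rows. For $d=2$ it gives $v+w=u+z$, so $U$ is a plane. Both cases are impossible.

Let $f(u)$ be the common vertex of the edges $e_{uw}$. For distinct $u,v,w$, the vertices $f(u),f(v),f(w)$ are the three corners of the triangle $e_{uv},e_{vw},e_{uw}$. Thus $e_{uw}=\{f(u),f(w)\}$, which proves \eqref{eq:decode}.

Finally, let $g$ be any map satisfying \eqref{eq:decode}. Then $g$ is injective. An edge is determined by the colourings that are constant on it, so $\{g(u),g(w)\}=e_{uw}$ for all $w\ne u$. Hence $g(u)=f(u)$.
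\end{proof}

\begin{example}
Planes have to be excluded. For $d=2$ and $V=\{a,b,c\}$, the rows $\hat a,\hat b,\hat c$ and $\hat a+\hat b+\hat c$ form a $V$-team, because the last row differs from $\hat a$ exactly where $\hat b$ differs from $\hat c$, and symmetrically. This team has more rows than $V$ has elements.
\end{example}

\subsection{The expressive power of projection}

A team with at most $d$ rows never runs out of values, so it behaves as it would over an infinite domain. The next definition describes what is forced in this range.

\begin{definition}[Derivable rows]
Let $\K$ be a class of teams over $X$. Its \emph{row graph} has the vertices $(T,s)$ with $s\in T\in\K$, and an edge between $(T,s)$ and $(T,t)$ whenever $s\ne t$. Each $x\in X$ gives a colouring $\chi_x(T,s)=s(x)$. A sequence $u_1,\dots,u_m$ of rows over $X$ is \emph{derivable} from $\K$ if there are sets $G_{ij}=G_{ji}$ of edges of the row graph such that
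\begin{enumerate}[label={\upshape(\alph*)}]
\item for $i\ne j$ and $x\in X$, we have $u_i(x)=u_j(x)$ if and only if $\chi_x$ respects $G_{ij}$;
\item for distinct $i,j,\ell$, the ends of each edge in $G_{i\ell}$ are joined by a path in $G_{ij}\cup G_{j\ell}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:char}
A class $\K$ of teams over $X$ is a projection view if and only if the following conditions hold.
\begin{enumerate}[label={\upshape(V\arabic*)}]
\item $\K$ contains a one-row team and is closed under subteams and renamings.
\item If $m\le d$ and $u_1,\dots,u_m$ is derivable from $\K$, then $\{u_1,\dots,u_m\}\in\K$.
\item If $d=2$ and $\{r,s,t\}\in\K$, then $\{r,s,t,r+s+t\}\in\K$.
\end{enumerate}
\end{theorem}
\begin{proof}
``$\Rightarrow$'': Let $\K=\View_X(\varphi)$ for a dependence formula $\varphi$ over $Z$. Condition (V1) is clear. For (V3), lift $r,s,t$ and add the sum of the three lifted rows. Every difference of two of the four rows is a difference of two of the first three. So no new agree set arises.

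For (V2), fix a lift of each team in $\K$. The lifts define a colouring $\chi_z$ of the row graph for every $z\in Z$. Write $i\sim_z j$ if $i=j$ or $\chi_z$ respects $G_{ij}$. By (b) this is an equivalence relation, and it has at most $m\le d$ classes. Hence there are rows $u_1',\dots,u_m'$ over $Z$ with $u_i'(z)=u_j'(z)$ if and only if $i\sim_zj$. For $i\ne j$, the set $\ag(u_i',u_j')$ is the intersection of the agree sets of the lifted pairs in $G_{ij}$, so it is closed. Thus the new rows satisfy $\varphi$. By (a), their restrictions to $X$ are a renaming of $u_1,\dots,u_m$.

``$\Leftarrow$'': Let $V$ be the vertex set of the row graph. Let $Y$ consist of a hidden variable $y_\chi$ for every colouring of $V$. For a vertex $a=(T,s)$, extend $s$ to the row $s_a$ over $X\cup Y$ with $s_a(y_\chi)=\chi(a)$. Let $\varphi=\varphi_{\mathcal A}$, where
\[\mathcal A=\{\ag(s_a,s_b):\{a,b\}\text{ is an edge of the row graph}\}.\]
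The extension of each $T\in\K$ satisfies $\varphi$, so $\K\subseteq\View_X(\varphi)$.

Conversely, let $U\models\varphi$. By Proposition~\ref{prop:closed}, for distinct $u,w\in U$ there is a non-empty set $G_{uw}$ of edges of the row graph with
\[\ag(u,w)=\bigcap_{\{a,b\}\in G_{uw}}\ag(s_a,s_b).\]
Two rows therefore agree on $x\in X$ if and only if they agree on $y_{\chi_x}$. In particular, distinct rows of $U$ differ on $Y$, and $U|_Y$ with the sets $G_{uw}$ is a $V$-team. We distinguish three cases.

If $|U|\le d$, then the restrictions of the rows to $X$ are derivable by Lemma~\ref{lem:path}. So $U|_X\in\K$ by (V2).

If $U|_Y$ is large, take the map $f$ of Lemma~\ref{lem:decode}. Its values are pairwise adjacent in the row graph, so they belong to one team $T\in\K$. By \eqref{eq:decode} for the colourings $\chi_x$, the team $U|_X$ is a renaming of a subteam of $T$. So $U|_X\in\K$ by (V1).

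If $U|_Y$ is a plane, then the four rows also have sum zero on $X$, as the columns $x$ and $y_{\chi_x}$ have the same equalities. Any three of the rows fall under the previous case. So $U|_X\in\K$ by (V3).
\end{proof}

In the setting of \cite{MR17} the result takes a simple form.

\begin{corollary}\label{cor:bool}
Let $d=2$. A class $\K$ of teams over $X$ is a projection view if and only if it contains $\{\vec0\}$, is closed under subteams and under flipping bits, and obeys the rules
\begin{align*}
\{\vec0,s\},\{\vec0,t\}\in\K&\ \Longrightarrow\ \{\vec0,s\vee t\}\in\K,\\
\{r,s,t\}\in\K&\ \Longrightarrow\ \{r,s,t,r+s+t\}\in\K,
\end{align*}
where $s\vee t$ is the bitwise disjunction.
\end{corollary}
\begin{proof}
For two rows, condition (b) is void. So $u_1,u_2$ is derivable if and only if $u_1+u_2$ is a bitwise disjunction of vectors $s+t$ with $\{s,t\}\in\K$. Given (V1), condition (V2) is thus equivalent to the first rule.
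\end{proof}

\begin{example}
Let $d=2$ and $X=\{x,y,z\}$. The teams with at most five rows form a projection view. The teams with at most three rows violate the second rule. The teams in which $x$ is constant or $y$ is constant violate the first rule.
\end{example}

\subsection{Eliminating selections and split junctions}

The formula in the previous proof is enormous. We now apply the decoding lemma to constantly many columns at a time. The difficulty is that a large team may take only few values on a given set of columns, and then nothing can be decoded there. However, a constant number of columns always witnesses that the team is large, and these can be added to every set that we wish to decode.

\begin{lemma}\label{lem:anchor}
Let $T$ be a large team over $X$. Then $T|_J$ is large for some $J\subseteq X$ with $|J|\le d+1$. Moreover, every team that has a large restriction is itself large.
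\end{lemma}
\begin{proof}
Start with $J=\emptyset$. While $T|_J$ has at most $d$ rows, add a variable that increases the number of rows. This takes at most $d$ steps. If the resulting team $T|_J$ is a plane, add one more variable. If $|T|>4$, choose it so that the number of rows increases. Otherwise, choose it so that its column has non-zero sum.

For the second claim, note that a restriction of a plane is an affine subspace. So it is a plane or has at most two rows.
\end{proof}

\begin{theorem}\label{thm:compile}
Let $\psi$ be a conjunction of dependence atoms and of checks on at most three variables each, and let $X$ be a set of variables. In polynomial time one can compute a dependence formula $\varphi$ such that
\begin{enumerate}
\item every renaming of a team in $\View_X(\psi)$ belongs to $\View_X(\varphi)$, and
\item every large team in $\View_X(\varphi)$ is a renaming of a team in $\View_X(\psi)$.
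\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z$ consist of $X$ and the variables of $\psi$. We use a variable $y_\chi$ for every function $\chi\colon D^Z\to D$ that depends on at most $d+4$ coordinates. Each $z\in Z$ is identified with the variable of the function $s\mapsto s(z)$.

A \emph{block} is a set $B\subseteq Z$ with $|B|\le d+4$. Let $Y_B$ be the set of those $y_\chi$ for which $\chi$ depends only on coordinates in $B$. These functions are exactly the colourings of $V_B=D^B$. Let $R_B\subseteq V_B$ be the set of assignments satisfying all checks of $\psi$ whose variables lie in $B$. Proposition~\ref{prop:closed}, applied to the family
\[\{\ag(\hat a,\hat b):a,b\in R_B,\ a\ne b\}\]
of subsets of $Y_B$, gives a dependence formula $\varphi_B$ over $Y_B$. Let $\varphi$ be the conjunction of all $\varphi_B$ and of the dependence atoms of $\psi$. There are $O(|Z|^{d+4})$ blocks, and the size of $Y_B$ is bounded in terms of $d$. So $\varphi$ can be computed in polynomial time.

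(i): Take a team over $Z$ satisfying $\psi$, and extend each row $s$ by $y_\chi\mapsto\chi(s)$. On $Y_B$ the extended row equals $\hat a$ for $a=s|_B\in R_B$. So the extended team satisfies $\varphi$. The claim follows, since projection views are closed under renamings.

(ii): Let $U\models\varphi$ and let $T=U|_X$ be large. Choose $J\subseteq X$ as in Lemma~\ref{lem:anchor}, and let $B\supseteq J$ be a block. As $J\subseteq Y_B$, the team $U|_{Y_B}$ is large. As it satisfies $\varphi_B$, it is a $V_B$-team whose edges lie within $R_B$. Lemma~\ref{lem:decode} thus yields a map $f_B\colon U\to R_B$ such that
\begin{equation}\label{eq:block}
u(y_\chi)=w(y_\chi)\iff\chi(f_B(u))=\chi(f_B(w))\qquad\text{for all }u,w\in U,\ y_\chi\in Y_B.
\end{equation}
Any map $U\to V_B$ satisfying \eqref{eq:block} takes equal values on rows that agree on $Y_B$. By the uniqueness in Lemma~\ref{lem:decode}, it is therefore equal to $f_B$.

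If $J\subseteq B'\subseteq B$, then $u\mapsto f_B(u)|_{B'}$ satisfies \eqref{eq:block} for $B'$, and so it equals $f_{B'}$. For $u\in U$, define a row $s_u$ over $Z$ by
\[s_u(z)=f_{J\cup\{z\}}(u)(z).\]
Then $s_u|_B=f_B(u)\in R_B$ for every block $B\supseteq J$. The variables of any check together with $J$ form a block, so $s_u$ satisfies all checks of $\psi$. Applying \eqref{eq:block} to the coordinate functions gives $\ag(s_u,s_w)=\ag(u,w)\cap Z$. Hence $S=\{s_u:u\in U\}$ is a renaming of $U|_Z$, and it satisfies the dependence atoms of $\psi$. Altogether, $S\models\psi$ and $T$ is a renaming of $S|_X$.
\end{proof}

The bound of three variables per check is no restriction. A selection condition given by a Boolean circuit over tests $x=c$ can be expressed by such checks, with one hidden variable per gate. The connectives of dependence logic can be treated in a similar way.

\begin{corollary}\label{cor:pdl}
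Let $d=2$. From a formula $\theta\in\PDL$ over $X$ one can compute in polynomial time a dependence formula $\varphi$ such that $\View_X(\varphi)$ contains all renamings of teams satisfying $\theta$, and contains no other large team.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:compile} it suffices to construct $\psi$ with $\View_X(\psi)=\{T:T\models\theta\}$. For each occurrence $\eta$ of a subformula, take a hidden variable $a_\eta$ that marks a subteam. We require $a_\theta=1$ and add the following, where the implications are checks.
\begin{itemize}
\item For a literal or constant $\eta$: $a_\eta\to\eta$.
\item For $\eta=\eta_1\wedge\eta_2$: $a_\eta\to(a_{\eta_1}\wedge a_{\eta_2})$.
\item For $\eta=\eta_1\vee\eta_2$: $a_\eta\to(a_{\eta_1}\vee a_{\eta_2})$.
\item For $\eta=\eta_1\ovee\eta_2$: a new variable $c$ with $\dep{\emptyset,\{c\}}$, $(a_\eta\wedge c)\to a_{\eta_1}$ and $(a_\eta\wedge\neg c)\to a_{\eta_2}$.
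\item For $\eta=\dep{P,Q}$: a new variable $q'$ with the check $q'=q\wedge a_\eta$ for each $q\in Q$, and the atom $\dep{P\cup\{a_\eta\},\{q':q\in Q\}}$.
\end{itemize}
In a team satisfying $\psi$, the rows with $a_\eta=1$ satisfy $\eta$, by induction and downward closure. Conversely, if $T\models\theta$, mark the subteams used in a successful evaluation, taking the empty team on the unused side of each $\ovee$. This gives a lift of $T$.
\end{proof}

We have seen that every projection view is closed under subteams and renamings, and that membership is in $\NP$. On large teams of polynomial size the converse holds.

\begin{corollary}\label{cor:np}
Let $\K$ be a class of teams, over varying sets of variables, which is in $\NP$ and is closed under subteams and renamings. Given $X$ and $k$ in unary, one can compute in polynomial time a dependence formula $\varphi$ such that $\K$ and $\View_X(\varphi)$ contain the same large teams over $X$ with at most $k$ rows.
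\end{corollary}
\begin{proof}
Let the hidden variables $W$ encode a list of $k$ rows, with repetitions allowed, and a certificate. Require $\dep{\emptyset,W}$. Further require, by a circuit, that the visible part of the current row occurs in the list, and that the certificate proves the listed rows to form a team in $\K$. The non-empty teams in the resulting view are the non-empty teams of $\K$ over $X$ with at most $k$ rows. Now apply Theorem~\ref{thm:compile}.
\end{proof}

\subsection{Consequences for containment and enumeration}

Without hidden variables, containment between two projection views is the implication problem for functional dependencies, which is in $\Ptime$. With hidden variables it is as hard as entailment in the full logic. Here it matters that Theorem~\ref{thm:compile} covers teams of exponential size. We use the theorem of Hannula \cite{H19} that it is $\coNEXPNP$-complete to decide, for formulas $\theta_1,\theta_2$ of propositional dependence logic, whether every team satisfying $\theta_1$ satisfies $\theta_2$.

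\begin{theorem}\label{thm:contain}
Let $d=2$. Given $X$ and dependence formulas $\varphi_1,\varphi_2$, deciding whether $\View_X(\varphi_1)\subseteq\View_X(\varphi_2)$ is $\coNEXPNP$-complete.
\end{theorem}
\begin{proof}
To refute containment, guess a team over $X$ and ask two membership queries to an $\NP$ oracle. This gives the upper bound.

For hardness, let $\theta_1,\theta_2$ be formulas over $X_0$. Obtain $X$ by adding variables $w_1,w_2,w_3$ and a variable $x'$ for each $x\in X_0$. Let $\gamma\in\PDL$ express the checks $w_3=w_1\wedge w_2$ and $x'=x\wedge w_3$ for all $x\in X_0$. Let $\varphi_1$ and $\varphi_2$ be given by Corollary~\ref{cor:pdl} for
\[\gamma\wedge\theta_1\qquad\text{and}\qquad(\gamma\wedge\theta_2)\ovee\bigl(\dep{\emptyset,X}\vee\dep{\emptyset,X}\bigr).\]
The last disjunct holds exactly in the teams with at most two rows.

Suppose that $\theta_1$ entails $\theta_2$, and let $T\in\View_X(\varphi_1)$. If $|T|\le2$ or $T$ is large, then $T\in\View_X(\varphi_2)$ by Corollary~\ref{cor:pdl}. If $T$ is a plane, then any three of its rows form a large team, and $T\in\View_X(\varphi_2)$ follows by (V3).

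Now suppose that $T_0$ satisfies $\theta_1$ but not $\theta_2$. Then $T_0\ne\emptyset$. Let $T$ consist of all extensions of rows of $T_0$ that satisfy $\gamma$. We have $T\in\View_X(\varphi_1)$, and $T$ is large because its restriction to $\{w_1,w_2,w_3\}$ is large. Assume $T\in\View_X(\varphi_2)$. Then $T+z\models\gamma\wedge\theta_2$ for some $z\in\mathbb F_2^X$. The first check gives
\[\alpha\beta+z(w_3)=(\alpha+z(w_1))(\beta+z(w_2))\qquad\text{for all }\alpha,\beta\in\mathbb F_2,\]
so $z$ vanishes on $w_1,w_2,w_3$. For each $x\in X_0$, a row with $w_3=0$ now gives $z(x')=0$, and a row with $w_3=1$ then gives $z(x)=0$. Thus $z=\vec0$ and $T_0\models\theta_2$, a contradiction.
\end{proof}

For enumeration, the size of the domain is an exact threshold.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item Restricted to instances with $k\le d$, the problem \textsc{EnumView} is in $\DelayP$.
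\item Restricted to instances with $k=d+1$ and $|X|=2$, it has no output-polynomial algorithm unless $\Ptime=\NP$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): For $|T|\le d$, membership in $\View_X(\varphi)$ is decided by the chase. Keep an equivalence relation on $T$ for each variable. Initially it relates the rows with equal values if the variable is visible, and it is the identity otherwise. Whenever $\dep{P,Q}$ is an atom and two rows are equivalent for all variables in $P$, merge their classes for all variables in $Q$. Each merge is forced in every lift, so $T$ is not in the view if the relation of a visible variable grows. Otherwise, the final relations describe a lift, as each has at most $d$ classes.

Now list the $k$-tuples of rows that form a team in the view, allowing repeated rows, by backtracking over the columns. A tuple defined on $X_0\subseteq X$ can be completed if and only if its rows form a team in $\View_{X_0}(\varphi)$. So the tuples appear with polynomial delay. Each team arises from at most $d^d$ tuples. Discard duplicates with a trie and apply Proposition~\ref{prop:queue}.

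(ii): Fix a team $T_0$ with $d+1$ rows over two visible variables. It is large. Given a $3$-CNF formula $F$, let $\psi$ express its clauses as checks on hidden variables, reading every non-zero value as true. Then $\View_X(\psi)$ contains all teams if $F$ is satisfiable, and only the empty team otherwise. For the formula $\varphi$ of Theorem~\ref{thm:compile}, we have $T_0\in\View_X(\varphi)$ if and only if $F$ is satisfiable. The number of teams over $X$ is constant, so an output-polynomial algorithm decides this in polynomial time.
\end{proof}

\subsection{Enumeration with selections}

It remains to consider queries that keep all columns. From now on $d=2$. For a finite set $\Gamma$ of Boolean relations, let $\PDL^-(\Gamma)$ consist of the conjunctions of literals, dependence atoms and checks with relations from $\Gamma$. The case $\Gamma=\emptyset$ is the one treated in \cite{MR17}. Fix a polynomially bounded, polynomial-time computable function $f$ with $f(n)\ge2$ for all $n$.

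\begin{problem}
An instance of $\textsc{EnumTeam}(\Gamma)$ is a formula $\varphi\in\PDL^-(\Gamma)$. Its solutions are the teams $T$ over the variables of $\varphi$ with $T\models\varphi$ and $1\le|T|\le f(|\varphi|)$. We denote their number by $N$.
\end{problem}

Recall that $\Gamma$ is \emph{affine}, \emph{Horn}, \emph{dual Horn} or \emph{bijunctive} if all its relations are closed under coordinatewise $x+y+z$, conjunction, disjunction or majority, respectively. It is \emph{Schaefer} if it has one of these four properties. In that case, the assignments satisfying a conjunction of literals and $\Gamma$-checks can be enumerated with polynomial delay \cite{CH97}. Otherwise, deciding whether there is such an assignment is $\NP$-complete \cite{S78}.

The next lemma is of a kind familiar from counting complexity \cite{CH96,DGJ10}. A conjunction of literals and $\Gamma$-checks \emph{implements} a binary relation if restricting its satisfying assignments to two distinguished variables is a bijection onto this relation.

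\begin{lemma}\label{lem:implement}
If $\Gamma$ is not affine and is not both Horn and dual Horn, then $x\vee y$ or $\neg x\vee\neg y$ can be implemented.
\end{lemma}
\begin{proof}
By duality, assume that $a,b\in R\in\Gamma$ and $a\wedge b\notin R$. Fix the arguments of $R$ on which $a$ and $b$ agree to their common value, using literals. Put $x$ where only $a$ is $1$, and $y$ where only $b$ is $1$. The resulting relation contains $10$ and $01$ but not $00$, so it is $x\vee y$ or $x\ne y$. In the first case we are done. In the second case we may from now on negate arguments.

Take $a,b,c\in R\in\Gamma$ with $a+b+c\notin R$. Fix the arguments on which all three tuples agree. Where $a$ differs from the other two, put the literal of $x$ that takes the value of $a$ when $x=1$. Do the same for $b$ with $y$ and for $c$ with $z$. The resulting relation $R'(x,y,z)$ contains $100$, $010$ and $001$ but not $111$.

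If exactly one of $000$ and $110$ lies in $R'$, then fixing $z=0$ gives one of the desired relations. The same argument applies to $101$ and $011$. If all of $000,110,101,011$ lie in $R'$, then fixing $z=1$ gives $\neg x\vee\neg y$. If none does, then $R'$ itself implements $\neg x\vee\neg y$.
\end{proof}

Part (i) of the following theorem adapts the method of Meier and Reinbold. Part (iii) lets each of two rows guess half of an assignment, as in the split-and-list reduction of Williams \cite{W05}.

\begin{theorem}\label{thm:select}
Let $\Gamma$ be a finite set of Boolean relations.
\begin{enumerate}
\item If $\Gamma$ is affine, then $\textsc{EnumTeam}(\Gamma)\in\DelayP$.
\item If $\Gamma$ is Schaefer, then $\textsc{EnumTeam}(\Gamma)\in\IncP$, with total time $(N+1)^2|\varphi|^{O(1)}$.
\item If $\Gamma$ is not affine and is not both Horn and dual Horn, then, assuming SETH, no algorithm achieves total time $(N+1)^{2-\varepsilon}|\varphi|^{O(1)}$ for any $\varepsilon>0$.
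\item If $\Gamma$ is not Schaefer, then there is no output-polynomial algorithm unless $\Ptime=\NP$.
\end{enumerate}
The algorithms in {\upshape(i)} and {\upshape(ii)} output the teams in order of cardinality. The lower bounds hold for every order.
\end{theorem}
\begin{proof}
Let $S$ be the set of rows satisfying the literals and checks of $\varphi$.

(i): By Gaussian elimination, either $S=\emptyset$ or $S=a+L$ for a linear space $L$ with a known basis. Translations by $L$ preserve $\varphi$. Let $\mathcal T_k$ be the set of satisfying teams with $k$ rows that contain $a$, so $\mathcal T_1=\{\{a\}\}$. For $k=1,\dots,f(|\varphi|)$, run through all pairs $(T,z)\in\mathcal T_k\times L$. Output $T+z$ unless it has been output before. If $T\cup\{a+z\}$ has $k+1$ rows and satisfies $\varphi$, insert it into $\mathcal T_{k+1}$. All sets of teams are stored in tries.

By downward closure this constructs $\mathcal T_{k+1}$ correctly. A satisfying team $T'$ with $k$ rows equals $T+z$ for exactly $k$ pairs, one for each $z\in T'+a$. Thus, at any time, the number of pairs processed is at most $f(|\varphi|)$ times the number of outputs. Proposition~\ref{prop:queue} applies.

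(ii): Enumerate and store $S$, outputting the one-row teams. Then process the teams in the order in which they were output. For each, try to add every row of $S$, and output the new solutions found. By downward closure all solutions appear, in order of cardinality. When $i$ teams have been output, at most $i|S|\le i^2$ extensions have been tried.

(iii): By Lemma~\ref{lem:implement} we may assume that $\neg x\vee\neg y$ is implemented. The other case is the same after exchanging $0$ and $1$, which does not affect dependence atoms. Suppose that the time bound is achieved for some $0<\varepsilon<1$. Choose a constant $b$ with $(1-\varepsilon/2)(1+2/b)<1$.

Let $F$ be a CNF formula with $n$ variables. After adding dummy variables, divide them into $2m$ groups of size $b$, where $m=\lceil n/2b\rceil$. Let $Z$ consist of a variable $p_{g,\alpha}$ for each group $g$ and each assignment $\alpha$ to this group. For $j=1,\dots,m$, require that at most one of the $2^{b+1}$ variables of the groups $2j-1$ and $2j$ is $1$. For this we use one copy of the implementation per pair of variables, with its own auxiliary variables. A row in $S$ is then determined by its values on $Z$, and $|S|=(2^{b+1}+1)^m$. Finally, add the atom $\dep{P,Z}$ for each of the sets
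\begin{align*}
P&=\{p_{g,\alpha}:\alpha\in\{0,1\}^b\}&&\text{for a group }g,\\
P&=\{p_{g,\alpha}:\text{assigning }\alpha\text{ to group }g\text{ makes a literal of }C\text{ true}\}&&\text{for a clause }C.
\end{align*}

Two distinct rows of $S$ form a satisfying team if and only if they differ somewhere in each set $P$. They differ in at most two variables of the groups $2j-1$ and $2j$ together. So in a satisfying pair they differ in exactly one variable $p_{g,\alpha_g}$ per group, and the assignments $\alpha_g$ together satisfy $F$. Conversely, let $(\alpha_g)_g$ satisfy $F$. Let one row be $1$ on $Z$ exactly at the variables $p_{g,\alpha_g}$ with $g$ odd, and another exactly at those with $g$ even. These two rows form a satisfying team.

If $F$ is unsatisfiable, then by downward closure $N=|S|<2^{(b+2)m}$. The algorithm then halts within time
\[2^{(2-\varepsilon)(b+2)m}|F|^{O(1)}=2^{(1-\varepsilon/2)(1+2/b)n}|F|^{O(1)}.\]
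Run it for this long. Then $F$ is satisfiable if and only if the algorithm outputs a team with two rows or has not halted. The constant $b$ does not depend on the width of the clauses, so SETH fails.

(iv): There is a solution if and only if $S\ne\emptyset$, which is $\NP$-complete to decide. An output-polynomial algorithm would decide this in polynomial time.
\end{proof}

\begin{corollary}
Assume SETH, and let $\Gamma$ be closed under negating arguments of its relations. Then $\textsc{EnumTeam}(\Gamma)\in\DelayP$ if and only if $\Gamma$ is affine.
\end{corollary}
\begin{proof}
Polynomial delay implies total time $(N+1)|\varphi|^{O(1)}$. By Theorem~\ref{thm:select}, it therefore suffices to show that $\Gamma$ is affine if it is Horn. Let $a,b\in R\in\Gamma$. For every tuple $z$, the relation $R+z$ is Horn, so $R$ contains $((a+z)\wedge(b+z))+z$. This tuple equals $a$ where $a$ and $b$ agree, and it equals $z$ elsewhere. Hence any coordinate that is not constant on $R$ can be changed in any tuple of $R$. So $R$ is empty or a subcube, and in particular affine.
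\end{proof}

\section{Conclusion}

We have determined which classes of tables over a finite domain are projections of functional dependencies. Up to $d$ rows, the chase applies as it does over an infinite domain, and the answers can be enumerated with polynomial delay. On large teams, hidden columns and dependence atoms simulate arbitrary selections and, in the Boolean case, all of propositional dependence logic, up to renaming and at polynomial cost. Thus the tractability of the Poor Man's fragment depends on all columns being visible. For selection languages closed under negating arguments, SETH implies that polynomial delay ends where the group action of flipping bits ends, namely at the affine conditions.

Three questions remain. First, Theorem~\ref{thm:select} does not decide whether polynomial delay is possible for non-affine languages that are both Horn and dual Horn, such as $\{x\to y\}$. We only obtain incremental polynomial time there. Secondly, the translation of Theorem~\ref{thm:compile} uses $O(|Z|^{d+4})$ variables, with a large constant. Can the exponent be made independent of $d$? Finally, our formulas depend on $d$. Which classes are defined by a single dependence formula when the domain grows with the team, as it does in first-order dependence logic?

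\end{document}
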